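# Expressive Power of Answer Set Programs Containing Conditional Literals, Arithmetic, and a Single Unary Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Lierler describe the answer sets of programs with conditional literals and arithmetic by a universal second-order sentence. They ask how far conditional literals can replace auxiliary predicates. We determine which families of sets of natural numbers are the answer sets of a program in their language, not necessarily safe, whose only predicate is unary. A family of infinite sets arises in this way if and only if it is $\Pi^1_1$. Finite members impose one further condition, which we identify exactly. A single rule with a single conditional literal always suffices. For infinite sets, either of two features gives this full power: positive recursion through a condition, or an interval in the head of a conditional literal. We prove a sharp lower bound for programs with neither feature. They define every $\Sigma^0_3$ family of infinite sets, but not every $\Pi^0_3$ family of infinite sets.

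## 1 Introduction

Formal verification in Answer Set Programming relies on logical descriptions of what a program means. Hansen and Lierler [10] give such a description for programs with conditional literals and arithmetic. They show that the answer sets of a program $\Pi$, in the sense of Abstract Gringo [7], correspond to the standard models of the second-order sentence $\mathrm{SM}[\tau^*\Pi]$. They also use a conditional literal to remove an auxiliary predicate from a graph coloring program, and propose to investigate how that step generalizes (see also [9]).

Their theorem supplies an upper bound: the answer sets of a program form a $\Pi^1_1$ family. Consider, for instance, the rule

$$\{p(X)\}\ \text{:-}\ X=|Z|+1;\quad p(X\times Y) : \mathit{not\ not}\ p(X\times Y),\ Y>1. \tag{1}$$

Its answer sets are the sets of positive integers that contain no infinite chain under divisibility. This family is not Borel, so the second-order quantifier cannot be avoided in general. Rule (1), a version of the usual inductive definition of well-foundedness, will be our running example.

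One hard family does not tell us *which* families can be defined, and that is what matters for eliminating auxiliary predicates. A program without them has nowhere to store a computation, and its minimality test can inspect only subsets of the candidate answer set.

We show that the upper bound is nevertheless exact for infinite sets. For programs whose only predicate is $p/1$, and families of subsets of $\mathbb N$, we obtain the following picture.

| Conditional literals allowed | Families of infinite sets defined |
|---|---|
| all | exactly the $\Pi^1_1$ families |
| no interval in the head | exactly the $\Pi^1_1$ families |
| no positive recursion through the condition | exactly the $\Pi^1_1$ families |
| both restrictions | all $\Sigma^0_3$ families, but not all $\Pi^0_3$ families |

Rule (1) obeys both restrictions, so the last line cannot be proved by comparing complexities. We prove it by a Ramsey argument. Our results concern the semantics of [10], which does not require safety. The programs we construct are not intended for a grounder.

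The closest earlier results are about rules with finite bodies. Marek, Nerode, and Remmel [13] identify the stable models of finite normal programs with the branches of computable trees, up to a computable coding that permits auxiliary atoms. Ferry [6] characterizes stable model classes of propositional programs topologically. Eiter and Gottlob [5] and Schlipf [17] study definability by disjunctive programs and by circumscription, and Zhang and Zhang [20] give translations between classes of programs. These last three works allow auxiliary predicates. Removing propositional atoms is the subject of forgetting [8]. To our knowledge, no exact characterization without auxiliary predicates has been given for the language considered here.

Section 2 reviews that language. Section 3 characterizes the definable families (Theorem 1) and applies the result to auxiliary predicates. Section 4 treats the two restrictions (Theorems 2 and 3). The appendix proves the supporting propositions.

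## 2 Review: Logic Programs and Their Answer Sets

### 2.1 Syntax and Semantics

We use the language of [10]. Terms are built from variables and precomputed terms (numerals, symbolic constants, *inf*, *sup*) by $+,-,\times$, division, remainder $\backslash$, absolute value, and the interval operation "$..$". We assume throughout that the order on precomputed terms is computable. A ground term $t$ has a finite, computable set $[t]$ of values, with at most one element if $t$ contains no interval. An operation applied to a non-numeral has no value.

A *basic literal* is an atom preceded by *not* at most twice. A *conditional literal* $h:\mathbf L$ has a *head* $h$, which is a basic literal, a comparison, or $\bot$. Its *condition* $\mathbf L$ is a list of basic literals and comparisons. We call it *proper* if $\mathbf L$ is nonempty. A program is a finite set of normal rules, choice rules, and constraints whose bodies are lists of conditional literals. A variable is *global* in a rule if it occurs in the rule's head, or in the head but not the condition of some body literal. Other variables are *local*.

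The translation $\tau$ substitutes precomputed terms for global variables in all possible ways and turns each instance into an implication. In a body:

- a ground atom $p(t)$ becomes $\bigvee_{r\in[t]}p(r)$, with $\neg p(r)$ or $\neg\neg p(r)$ as the disjuncts if it is preceded by *not* or *not not*;
- a ground comparison becomes $\top$ if it holds for some values of its terms, and $\bot$ otherwise;
- $h:\mathbf L$ becomes the conjunction of $\tau\mathbf L\to\tau h$ over all substitutions for the local variables.

A rule head $p(t)$ becomes $\bigwedge_{r\in[t]}p(r)$. A choice head uses $p(r)\vee\neg p(r)$ instead.

By [10, Theorem 2], the answer sets defined through SM are the stable models of $\tau\Pi$. These are the models $T$ such that no pair $\langle H,T\rangle$ with $H\subsetneq T$ satisfies $\tau\Pi$ in the logic of here-and-there. In that logic, atoms are evaluated in $H$, and conjunction and disjunction behave as usual. An implication holds if it is true in $T$ and the pair satisfies its consequent whenever the pair satisfies its antecedent. Thus $\langle H,T\rangle\models P$ implies $T\models P$, and $\langle H,T\rangle\models\neg P$ iff $T\not\models P$.

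We identify $T\subseteq\mathbb N$ with $\{p(n)\mid n\in T\}$.

**Definition 1.** A *$p$-program* is a program whose only predicate symbol is $p/1$. It *defines* a family $\mathcal F$ of subsets of $\mathbb N$ if its answer sets are exactly the members of $\mathcal F$.

### 2.2 Preliminaries: Families of Sets

The classes $\Sigma^0_n$, $\Pi^0_n$, and $\Pi^1_1$ are the effective (lightface) ones [15]. We write $G_{\delta\sigma}$ for the topological counterpart of $\Sigma^0_3$, and "c.e." for computably enumerable.

We use Kleene's normal form. For every $\Pi^1_1$ family $\mathcal F$ there is a computable relation $R$ such that, for every $T$,

$$S^T=\{s\in\mathbb N^{<\omega}\mid R(T\cap[0,|s|),\,s)\} \tag{2}$$

is a nonempty tree, and $T\in\mathcal F$ iff $S^T$ has no infinite branch. A tree has no infinite branch iff it is well-ordered by the Kleene–Brouwer order $\prec$, a computable linear order on $\mathbb N^{<\omega}$.

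### 2.3 From Ground Rules to Finite Programs

A *ground rule* is a formula $B\to p(z)$, with $z\in\mathbb N$, or $B\to\bot$. The body $B$ may be infinitary. Given a model $T$ of a set of ground rules, call $H\subseteq T$ *closed* if $z\in H$ whenever $\langle H,T\rangle$ satisfies the body of a rule with head $p(z)$. The part of a model that lies in $\mathbb N$ is always closed. Hence the stable models are the models $T\subseteq\mathbb N$ that have no closed proper subset.

*Example 1.* For rule (1), every set $T$ of positive integers is a model. A subset $H$ is closed iff each element of $T\setminus H$ has a proper multiple in $T\setminus H$. So $T$ is stable iff it contains no infinite divisibility chain.

Assign distinct primes $\pi_s$ to the finite sequences $s$, and map a tree $S$ to $\{\prod_{t\sqsubseteq s}\pi_t\mid s\in S\}$, where $\sqsubseteq$ is the prefix order. This map is continuous, and $S$ has an infinite branch iff its image contains an infinite chain. Therefore the family of sets of positive integers *with* such a chain is complete analytic. It is neither Borel nor $\Pi^1_1$.

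Matiyasevich's theorem [14] lets us write an effective list of ground rules as a single rule.

**Proposition 1.** *Let $Hd$ be $p(Z)$ or $\bot$, and let $C_1,\dots,C_m$ be conditional literals with variables among $\mathbf X$, where $Z$ is not in $\mathbf X$. Let $J\subseteq\mathbb N^2$ and $K_1,\dots,K_m\subseteq\mathbb N\times\mathbb Z^{|\mathbf X|}$ be c.e. Then the set of ground rules*

$$\bigwedge_{j=1}^m\ \bigwedge_{\mathbf x:\,(g,\mathbf x)\in K_j}\tau\big((C_j)^{\mathbf X}_{\mathbf x}\big)\ \to\ Hd^Z_z\qquad\big((g,z)\in J\big)$$

*is strongly equivalent to the translation of one rule with head $Hd$. The body of that rule consists of one polynomial equation and the literals $C_j$, each with one polynomial equation added to its condition.*

## 3 The Definable Families

### 3.1 An Exact Characterization

Call a family $\mathcal F$ *admissible* if it is $\Pi^1_1$ and the set of codes of its finite members is the intersection of a $\Pi^0_2$ set with a $\Sigma^0_2$ set. For a family of infinite sets, the second requirement holds trivially.

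**Proposition 2.** *Every family defined by a $p$-program is admissible.*

For the converse, we let a subset $H$ of $T$ certify that $T\notin\mathcal F$. It does so by being sparse enough for its increasing enumeration to bound a branch of $S^T$. Such uses of sparse sets are familiar in recursion theory [19]. Subsets that fail to be certificates are excluded by saturation, in the manner of Eiter and Gottlob [4].

**Proposition 3.** *For every admissible $\mathcal F$ there are polynomials $P,Q$ such that $\mathcal F\setminus\{\emptyset\}$ is defined by the rule*

$$p(Z)\ \text{:-}\ Q(G,Z,\mathbf V)=0;\quad p(A): p(B),\ \mathit{not}\ p(C),\ P(G,A,B,C,\mathbf W)=0. \tag{3}$$

**Theorem 1.** *The following are equivalent for a family $\mathcal F$ of subsets of $\mathbb N$.*

1. *$\mathcal F$ is defined by a $p$-program.*
2. *$\mathcal F$ is admissible.*
3. *$\mathcal F$ is defined by a $p$-program with one rule, one proper conditional literal, and no intervals.*

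*In particular, a family of infinite sets is defined by a $p$-program iff it is $\Pi^1_1$.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Proposition 2. Assume 2. If $\emptyset\notin\mathcal F$, use rule (3). Otherwise, add to its body the separate literal $\mathit{not\ not}\ p(U)$, with $U$ fresh. For nonempty $T$ this does not change which pairs $\langle H,T\rangle$ satisfy the rule. The empty set becomes a model, and hence an answer set. ∎

### 3.2 Eliminating Auxiliary Predicates

Now let $\Pi$ contain predicates besides $p/1$. The *visible part* of an answer set is its set of $p/1$-atoms. We say that the auxiliary predicates of $\Pi$ *can be eliminated* if some $p$-program defines the family of visible parts.

**Corollary 1.** *Suppose that all visible parts of answer sets of $\Pi$ are infinite subsets of $\mathbb N$.*

1. *The auxiliary predicates of $\Pi$ can be eliminated iff the family of visible parts is $\Pi^1_1$.*
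2. *They can be eliminated if $\Pi$ has no proper conditional literals and each set is the visible part of at most countably many answer sets.*

*Proof.* Part 1 follows from Theorem 1. In part 2, a set of atoms is an answer set iff it is a model and each of its atoms has a finite derivation from the reduct. This is an arithmetical condition, so the answer sets with visible part $T$ form a countable $\Sigma^1_1(T)$ family. By the effective perfect set theorem [15, 4F.1], all members of such a family are $\Delta^1_1(T)$. Thus $T$ is a visible part iff it is the visible part of some $\Delta^1_1(T)$ answer set. The class $\Pi^1_1$ is closed under existential quantification over $\Delta^1_1(T)$ [15, 4D.3], so part 1 applies. ∎

*Example 2.* Countability cannot be dropped from part 2. Consider the program

```
{p(|X|+1)}.                  {q(X)} :- p(X).
more(X) :- q(X*Y), Y > 1.    :- q(X), not more(X).
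some :- q(X).                :- not some.
```

It chooses a nonempty subset $q$ of $p$ in which every element has a proper multiple. Its visible parts are the sets of positive integers that contain an infinite divisibility chain. By Example 1, its auxiliary predicates cannot be eliminated.

## 4 Restricted Conditional Literals

**Definition 2.** A program is

- *single-valued* if no proper conditional literal has an interval in its head;
- *monotone* if no conditional literal has both an unnegated atom as its head and an unnegated atom in its condition;
- *plain* if it is single-valued and monotone.

Rule (1) is plain, and so is the graph coloring constraint of [10]. Rule (3) is single-valued but not monotone.

### 4.1 Each Restriction Alone

An interval in the head of a conditional literal produces disjunctions of unbounded length. With these, a monotone rule can require consecutive elements of $T\setminus H$ to be far apart in $T$. We use such distances to represent the nodes of a tree.

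**Proposition 4.** *Every $\Pi^1_1$ family of infinite subsets of $\mathbb N$ is defined by a monotone $p$-program.*

**Theorem 2.** *A family of infinite subsets of $\mathbb N$ is $\Pi^1_1$ iff it is defined by a single-valued $p$-program, and also iff it is defined by a monotone $p$-program.*

*Proof.* Combine Theorem 1 with Proposition 4. ∎

### 4.2 Both Restrictions Together

**Proposition 5.** *Every $\Sigma^0_3$ family of infinite subsets of $\mathbb N$ is defined by a plain $p$-program.*

Write $[M]^\omega$ for the space of infinite subsets of $M$, with the topology inherited from $2^{\mathbb N}$. Although a plain program can define a non-Borel family, it becomes simple on the subsets of a suitable arithmetical set.

**Proposition 6.** *For every plain $p$-program there is an infinite arithmetical set $M\subseteq\mathbb N$ such that the answer sets belonging to $[M]^\omega$ form a $G_{\delta\sigma}$ subset of $[M]^\omega$.*

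To use this, we need a family that stays hard inside every infinite arithmetical set. A finite set $E\subseteq\mathbb N$ is *exactly large* if $|E|=\min E+1$. Carlucci and Zdanowski [2, Theorem 7 in the arXiv version] construct a computable coloring $c$ of the exactly large sets by 0 and 1 such that every infinite arithmetical set has exactly large subsets of both colors.

Every infinite $T\subseteq\mathbb N$ splits uniquely into consecutive exactly large blocks $T_0<T_1<\cdots$. Fix a computable pairing bijection $\langle\cdot,\cdot\rangle$, and put

$$\mathcal F_c=\{T\in[\mathbb N]^\omega\mid \text{for every } j \text{, only finitely many } n \text{ satisfy } c(T_{\langle j,n\rangle})=1\}.$$

**Theorem 3.** *Plain $p$-programs define every $\Sigma^0_3$ family of infinite subsets of $\mathbb N$. The family $\mathcal F_c$ is $\Pi^0_3$, and no plain $p$-program defines it.*

*Proof.* The first claim is Proposition 5. Infinity of $T$ is $\Pi^0_2$ and the relation $c(T_i)=1$ is $\Sigma^0_1$, so $\mathcal F_c$ is $\Pi^0_3$.

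Suppose that a plain $p$-program defines $\mathcal F_c$, and take $M$ from Proposition 6. Every tail of $M$ is infinite and arithmetical. We can therefore choose exactly large sets $E_i^0,E_i^1\subseteq M$ with $c(E_i^b)=b$, such that both sets with index $i+1$ lie above both sets with index $i$. The map

$$r\mapsto\bigcup_i E_i^{r(i)}$$

from $2^{\mathbb N}$ to $[M]^\omega$ is continuous, and the $i$-th block of the image of $r$ has color $r(i)$. The preimage of $\mathcal F_c$ is

$$\{r\mid \text{for every } j \text{, only finitely many } n \text{ satisfy } r(\langle j,n\rangle)=1\}.$$

By the choice of $M$, this set is $G_{\delta\sigma}$. But it is a standard complete $F_{\sigma\delta}$ set [12, Section 23.A], and so is not $G_{\delta\sigma}$. ∎

**Corollary 2.** *There is a program without proper conditional literals, consisting of one choice rule, a stratified part, and one constraint, whose auxiliary predicates can be eliminated, but not by a plain program.*

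*Proof.* Code the first $m$ bits of $T$ by the number $d_m$ whose binary expansion is 1 followed by those bits. Since $\mathcal F_c$ is $\Pi^0_3$, there is a computable relation $\theta$ such that $T\in\mathcal F_c$ iff $\forall x\,\exists y\,\forall m\,\neg\theta(x,y,d_m)$. Let `P(X,Y,D,W) = 0` be a Diophantine definition of $\theta$, with a list `W` of witness variables. Take the program

```
{p(|X|)}.      seg(0,1).
seg(M+1,2*D+1) :- seg(M,D), p(M).
seg(M+1,2*D)   :- seg(M,D), not p(M).
bad(X,Y) :- seg(M,D), P(X,Y,D,W) = 0.
good(X)  :- X = |X|, Y = |Y|, not bad(X,Y).
:- X = |X|, not good(X).
```

For each choice of $T$, the predicate `seg` holds exactly of the pairs $(m,d_m)$, and the constraint checks that $T\in\mathcal F_c$. Apply Theorems 1 and 3. ∎

## 5 Conclusions and Future Work

For infinite sets of natural numbers, the second-order characterization of [10] has an exact converse: every $\Pi^1_1$ property is the property of being an answer set of one rule over one predicate. This determines when auxiliary predicates can be eliminated in that setting. It also exposes an interaction between the two features combined in [10], since intervals in the heads of conditional literals strictly increase what monotone $p$-programs can define.

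Two questions remain. Theorem 3 locates the first level of the arithmetical hierarchy at which plain programs fail, but does not characterize the families they define. Also, our elimination preserves answer sets only. It would be useful to know when it can be made to respect extensional predicates with arbitrary infinite extents, as modular verification would require.

## A Proofs of Propositions 1–6

### A.1 Proof of Proposition 1

By [14], every c.e. subset of $\mathbb Z^n$ is a projection of the set of integer zeros of a polynomial with integer coefficients. Take such polynomials $Q(G,Z,\mathbf V)$ for $J$ and $P_j(G,\mathbf X,\mathbf W)$ for $K_j$, with $G,\mathbf V,\mathbf W$ fresh. By adding summands $0\times Y$, write them as terms in which every listed variable occurs under an operation. An instance of $Q=0$ or $P_j=0$ then translates to $\top$ if the substituted terms are numerals forming a zero of the polynomial, and to $\bot$ otherwise.

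Write $C_j$ as $h_j:\mathbf L_j$ and take the rule

$$Hd\ \text{:-}\ Q=0;\quad h_1:\mathbf L_1,P_1=0;\quad\dots;\quad h_m:\mathbf L_m,P_m=0.$$

Its global variables are $G,Z,\mathbf V$. In its translation, delete implications that have the conjunct $\bot$ in their antecedents, conjuncts $\top$, and repetitions. These steps preserve equivalence in the logic of here-and-there, and they leave the required ground rules. ∎

### A.2 Proof of Proposition 2

With oracles for $H\subseteq T\subseteq\mathbb N$, we can decide whether $\langle H,T\rangle$, or $T$, satisfies a given finite formula. The body of a rule instance translates to a computable conjunction of finite formulas, and its head to a finite formula. So satisfaction of an instance is $\Sigma^0_1$, and $\langle H,T\rangle\models\tau\Pi$ is a $\Pi^0_2$ relation of $H$ and $T$.

Now $T$ is an answer set iff

$$\langle T,T\rangle\models\tau\Pi\quad\text{and}\quad\forall H\subsetneq T\ \ \langle H,T\rangle\not\models\tau\Pi.$$

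This condition is $\Pi^1_1$. When $T$ is a finite set given by its code, the quantifier over $H$ is bounded. The first conjunct is then $\Pi^0_2$ and the second is $\Sigma^0_2$. ∎

### A.3 Proof of Proposition 3

Take $R$ as in (2). Let $E=\{e_0<\dots<e_{k-1}\}$ and $D\subseteq[0,k)$. Say that $E$ *refutes* $D$ if no sequence $s$ of length $k$ satisfies both $R(D,s)$ and $s(i)\le e_i$ for all $i<k$. This relation is decidable.

**Lemma 1.** *Let $T\subseteq\mathbb N$ be infinite. If $T\in\mathcal F$, then every infinite $H\subseteq T$ has a finite subset $E$ that refutes $T\cap[0,|E|)$. If $T\notin\mathcal F$, then some infinite $H\subsetneq T$ has no such subset.*

*Proof.* Let $T\in\mathcal F$ and $H=\{h_0<h_1<\cdots\}$. The sequences $s\in S^T$ with $s(i)\le h_i$ for all $i<|s|$ form a finitely branching tree without an infinite branch. By König's lemma, it has no node of some length $k$. Take $E=\{h_0,\dots,h_{k-1}\}$.

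If $T\notin\mathcal F$, let $f$ be an infinite branch of $S^T$. Choose $H=\{h_0<h_1<\cdots\}\subseteq T\setminus\{\min T\}$ with $h_i\ge f(i)$. Every finite $E\subseteq H$ has $e_i\ge h_i$. The initial segment of $f$ of length $|E|$ therefore shows that $E$ does not refute $T\cap[0,|E|)$. ∎

**Building blocks.** For $a,b,c\in\mathbb N\cup\{-1\}$, write $[a,b,c]$ for the clause $p(b)\wedge\neg p(c)\to p(a)$. Suppose that $H\subseteq T\subseteq\mathbb N$ and $T\ne\emptyset$. Since $p(-1)$ is false, the following formulas have the stated meanings. The index $b$ ranges over $\mathbb N$.

| Name | Formula | Holds in $\langle H,T\rangle$ iff |
|---|---|---|
| $\mathit{absent}(n)$ | $[-1,n,-1]$ | $n\notin T$ |
| $\mathit{present}(n)$ | $\bigwedge_b[-1,b,n]$ | $n\in T$ |
| $\mathit{fail}$ | $\bigwedge_b[-1,b,-1]$ | never |
| $\mathit{here}(n)$ | $\bigwedge_b[n,b,-1]$ | $n\in H$, or $H=\emptyset$ and $n\in T$ |
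| $\mathit{link}(n,z)$ | $[z,n,-1]$ | $\langle H,T\rangle\models p(n)\to p(z)$ |

For $m\le\infty$ and finite $D\subseteq[0,m)$, let $\mathit{agree}(D,m)$ be the conjunction of $\mathit{present}(n)$ for $n\in D$ and $\mathit{absent}(n)$ for $n\in[0,m)\setminus D$. It expresses $T\cap[0,m)=D$.

**The ground rules.** By admissibility, there are computable relations $\alpha,\beta$ such that a finite set $D$ belongs to $\mathcal F$ iff

$$\forall x\,\exists y\ \alpha(D,x,y)\quad\text{and}\quad\exists x\,\forall y\ \beta(D,x,y). \tag{4}$$

Take the following rules.

- **(R1)** For $z<z'$:
$$\mathit{present}(z)\wedge\mathit{present}(z')\wedge\bigwedge_{n>z'}\mathit{link}(n,z)\to p(z).$$
- **(R2)** For $z<z'$ and $E$ refuting $D$:
$$\mathit{present}(z)\wedge\mathit{present}(z')\wedge\mathit{agree}(D,|E|)\wedge\bigwedge_{e\in E}\mathit{here}(e)\to p(z).$$
- **(R3)** For finite $D$, $z\in D$, and $x\in\mathbb N$:
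$$\mathit{agree}(D,\infty)\wedge\bigwedge_{y:\ \neg\beta(D,x,y)}\mathit{fail}\to p(z).$$
- **(R4)** For finite nonempty $D$ and $x\in\mathbb N$:
$$\mathit{agree}(D,\infty)\wedge\bigwedge_{y:\ \alpha(D,x,y)}\mathit{fail}\to p(1+\max D).$$

These rules can be listed computably, and the clauses of each body can be enumerated uniformly. Proposition 1 turns them into one rule of the form (3). Its answer sets are subsets $T$ of $\mathbb N$, and we consider four cases.

*Case 1: $T=\emptyset$.* All clauses $[a,b,c]$ are true, so $T$ violates (R1).

*Case 2: $T$ is finite and nonempty.* The bodies of (R1)–(R3) imply $z\in T$, so $T$ satisfies these rules. It satisfies (R4) iff the first half of (4) holds for $T$. Assume that it does. Then no body of (R4) holds.

If the second half of (4) also holds, then (R3) makes $T$ the only closed subset. Otherwise no body of (R3) holds. The bodies of (R1) and (R2) imply $z\in T$ and $z<\max T$, so $T\setminus\{\max T\}$ is closed. Hence $T$ is stable iff $T\in\mathcal F$.

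In the remaining cases $T$ is infinite. No body of (R3) or (R4) holds, and $T$ is a model.

*Case 3: $T$ is infinite and $T\in\mathcal F$.* Let $H\subsetneq T$. If $H$ is finite, choose $z<z'$ in $T$ above all its elements. Then $\langle H,T\rangle$ satisfies the body of (R1), although $z\notin H$. If $H$ is infinite, choose $z\in T\setminus H$, a larger $z'\in T$, and $E\subseteq H$ as in Lemma 1. Then $\langle H,T\rangle$ satisfies the body of (R2) with $D=T\cap[0,|E|)$. In neither case is $H$ closed, so $T$ is stable.

*Case 4: $T$ is infinite and $T\notin\mathcal F$.* Take $H$ from Lemma 1. No body of (R2) holds in $\langle H,T\rangle$. If a body of (R1) holds, then $\mathit{link}(n,z)$ holds for some $n\in H$ above $z'$, and so $z\in H$. Thus $H$ is closed, and $T$ is not stable. ∎

### A.4 Preliminaries: Rules Enumerated with an Oracle

The next two constructions include the constraints

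$$\bigwedge_{x\ge n}\neg p(x)\to\bot\qquad(n\in\mathbb N), \tag{5}$$

which say that $T$ is infinite.

Both also use a machine that enumerates descriptions of ground rules with oracle $T$. To remove the oracle, run the machine for every $m$ and every $D\subseteq[0,m)$. Answer its queries according to $D$, and stop at the first query that is at least $m$. To the body of each rule produced, add the guard

$$\bigwedge_{n\in D}\neg\neg p(n)\wedge\bigwedge_{n\in[0,m)\setminus D}\neg p(n).$$

The result is a c.e. list of rules. The guard holds in $\langle H,T\rangle$ iff $T\cap[0,m)=D$. So, for each $T$, the rules whose guards hold are exactly those enumerated with oracle $T$. Proposition 1 expresses the guards and (5) by conditional literals that are allowed in plain programs.

### A.5 Proof of Proposition 4

Identify finite sequences with natural numbers by a computable bijection that sends the empty sequence to 0. Take $S^T$ as in (2). Put $s_i=i$ if $i\in S^T$, and $s_i=0$ otherwise. Then $s_i\le i$ and $S^T=\{s_0,s_1,\dots\}$.

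Let $\rho(s,u)$ be the number of $t\le u$ with $t\prec s$. Then $\rho(s,u)\le u+1$, and

$$\text{for } t\le u:\qquad \rho(t,u)<\rho(s,u)\ \text{ iff }\ t\prec s. \tag{6}$$

In an infinite set $T$, select elements $u_0<v_0<u_1<v_1<\cdots$ as follows. Start with $u_0=\min T$. Leave exactly $\rho(s_i,u_i)$ elements of $T$ strictly between $u_i$ and $v_i$, and exactly $v_i+1$ strictly between $v_i$ and $u_{i+1}$. Call the unselected elements of $T$ *fillers*. This selection is computable from $T$, and $s_i\le i\le u_i$.

Let $\mathit{gap}(s)$ be the conjunction of the formulas

$$\neg\neg p(u)\wedge\neg\neg p(v)\to\bigvee_{x\in[u,v]\setminus X}p(x) \tag{7}$$

over all $u<v$ in $\mathbb N$ and all $X\subseteq(u,v)$ with $|X|<\rho(s,u)$. Each formula (7) is true in $T$. It fails in $\langle H,T\rangle$ iff $u,v\in T$ and $H\cap[u,v]\subseteq X$. Hence

$$\langle H,T\rangle\models\mathit{gap}(s)\quad\text{iff}\quad |H\cap(u,v)|\ge\rho(s,u)\text{ for all } u<v\text{ in }T\setminus H. \tag{8}$$

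By Gödel's $\beta$-function lemma [1], every nonempty finite subset of $\mathbb N$ has the form $\{a\bmod(1+bi)\mid 1\le i\le n\}$ with $a,b\ge0$. So each formula (7) is the translation of an instance of

$$p\big(A\ \backslash\ (1+B\times(1..N))\big):\ \mathit{not\ not}\ p(U),\ \mathit{not\ not}\ p(V),$$

and the instances needed for $\mathit{gap}(s)$ are c.e. uniformly in $s$.

Take (5) together with the following rules, enumerated with oracle $T$:

- the fact $p(z)$, for each filler $z$;
- $\mathit{gap}(s_i)\to p(u_i)$ and $\mathit{gap}(s_i)\to p(v_i)$, for each $i$.

Section A.4 and Proposition 1 yield a monotone $p$-program whose models within $\mathbb N$ are the infinite sets.

Let $T$ be infinite, and let $H\subseteq T$ contain all fillers. If $u<v$ belong to different selected pairs, then at least $u+1$ fillers lie between them, so the inequality in (8) holds. Between $u_j$ and $v_j$ there are exactly $\rho(s_j,u_j)$ elements of $H$. By (6) and (8),

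$$\langle H,T\rangle\models\mathit{gap}(s)\quad\text{iff}\quad\text{there is no } j \text{ with } s_j\prec s \text{ and } u_j,v_j\notin H. \tag{9}$$

Suppose that $T\in\mathcal F$, so that $\prec$ well-orders $S^T$. A closed set $H$ contains all fillers. If $H\neq T$, choose $i$ with $\{u_i,v_i\}\not\subseteq H$ and with $s_i$ least under $\prec$. By (9), $\mathit{gap}(s_i)$ holds, so $u_i,v_i\in H$. This is a contradiction, and hence $T$ is stable.

Suppose that $T\notin\mathcal F$. Choose a nonempty $Y\subseteq S^T$ with no $\prec$-least element, and obtain $H$ from $T$ by removing all pairs $u_i,v_i$ with $s_i\in Y$. By (9), $\mathit{gap}(s_i)$ fails for every removed pair. So $H$ is a closed proper subset of $T$. ∎

### A.6 Proof of Proposition 5

There are sets $V_x^T$, c.e. in $T$ uniformly in $x$ and $T$, such that $T\in\mathcal F$ iff some $V_x^T$ is infinite. We apply the usual movable-marker construction [18]. Whenever a new element enters $V_x^T$, enumerate into a set $W^T$ the $(x+1)$-st smallest number not yet in $W^T$.

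If $V_x^T$ is infinite, at most $x$ numbers stay outside $W^T$. If all the sets $V_x^T$ are finite, then for each $x$ the $x+1$ smallest numbers outside $W^T$ are eventually never disturbed. So $T\in\mathcal F$ iff $W^T$ is cofinite.

For $T=\{t_0<t_1<\cdots\}$, put $I=\{t_j\mid j\in W^T\}$. Enumerate with oracle $T$ the facts $p(z)$ for $z\in I$. Add (5) and the rules

$$\neg\neg p(z)\wedge\bigwedge_{x\ge n}\big(\neg\neg p(x)\to p(x)\big)\to p(z)\qquad(z,n\in\mathbb N).$$

Section A.4 and Proposition 1 yield a plain $p$-program whose models within $\mathbb N$ are the infinite sets. A proper subset $H$ of such a model $T$ is closed iff $I\subseteq H$ and $T\setminus H$ is infinite. Such a subset exists iff $W^T$ is not cofinite. ∎

### A.7 Proof of Proposition 6

A *test of width $k$* is a set $W$ of triples $(x,K,N)$, where $K,N\subseteq\mathbb N$ have at most $k$ elements each and $x\in K$. For $A\subseteq\mathbb N$, put

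$$W(A)=\{x\mid\text{some }(x,K,N)\in W\text{ has }K\subseteq A\text{ and }N\cap A=\emptyset\}.$$

We call such a triple a *witness* for $x\in W(A)$. Note that $W(A)\subseteq A$.

The next lemma combines diagonal indiscernibles [16] with the derivation of the free set theorem from Ramsey's theorem [3].

**Lemma 2.** *Let $W_0,W_1,\dots$ be tests of a common width $k$ such that the relation $(x,K,N)\in W_i$ is arithmetical. There is an infinite arithmetical set $M$ with the following property. For every $i$, every $a\in M$ with $a\ge i$, and every $T\in[M]^\omega$, the set $W_i(T)$ is finite or cofinite in $T$. For fixed $i$ and $a$, which alternative holds depends only on $T\cap[0,a]$.*

*Proof.* Fix a computable enumeration of all triples. For finite $A$, let $N_i(A,x)$ be the third component of the first witness for $x\in W_i(A)$, or $\emptyset$ if there is none. This set has at most $k$ elements and is disjoint from $A$.

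*Step 1: choice of $M$.* Let $Y=\{y_0<\dots<y_k\}$ lie above $a$. For $J\subseteq[0,k]$, write $Y_J=\{y_j\mid j\in J\}$. The *$a$-type* of $Y$ records the truth values of

$$y_u\in W_i(D\cup Y_J)\qquad\text{and}\qquad y_v\in N_i(D\cup Y_J,\,y_u)$$

for all $i\le a$, $D\subseteq[0,a]$, $J\subseteq[0,k]$, and $u,v\le k$. For each $a$ there are finitely many $a$-types.

Write each set of size $2k+3$ as $\{a\}\cup Y\cup Y'$, where $a<Y<Y'$ and $|Y|=|Y'|$. Color it according to whether $Y$ and $Y'$ have the same $a$-type. Every computable two-coloring of $n$-element sets has an infinite $\Pi^0_n$ homogeneous set [11, Theorem 5.5]. Our coloring is arithmetical, so by relativization it has an infinite arithmetical homogeneous set $M$.

For $a\in M$, put $M_a=M\cap(a,\infty)$. Among infinitely many successive $(k+1)$-element subsets of $M_a$, two have the same $a$-type. So the color of $M$ is "same". Any two $(k+1)$-element subsets of $M_a$ can be compared with a third that lies above both. Hence they all have the same $a$-type.

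Fix $a\in M$, $i\le a$, and $D\subseteq[0,a]$. Let $x\in K\subseteq M_a$ with $|K|\le k$, and let $y\in M_a\setminus K$. Padding with larger elements of $M_a$, we obtain:

- **(i)** whether $x\in W_i(D\cup K)$ depends only on $|K|$ and the position of $x$ in $K$;
- **(ii)** whether $y\in N_i(D\cup K,x)$ depends only on $|K|$ and the positions of $x$ and $y$ in $K\cup\{y\}$.

*Step 2: $N_i(D\cup K,x)$ is disjoint from $M_a$.* Suppose that it contains some $y\in M_a$. Then $y\notin K$. Choose $K'\subseteq M_a$ of size $|K|$ with more than $k$ elements of $M_a$ below its minimum and between any two of its elements. Let $x'\in K'$ have the position that $x$ has in $K$.

More than $k$ elements $y'$ of $M_a\setminus K'$ have the position relative to $K'$ that $y$ has relative to $K$. By (ii), they all belong to $N_i(D\cup K',x')$. This is impossible, since that set has at most $k$ elements.

*Step 3: conclusion.* Let $T\in[M]^\omega$ with $T\cap[0,a]=D$, and let $x\in T\cap M_a$. We claim that

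$$x\in W_i(T)\quad\text{iff}\quad x\in W_i(D\cup K)\text{ for some }K\subseteq T\cap M_a\text{ with }x\in K,\ |K|\le k.$$

From left to right, take a witness and let $K$ be the part of its second component above $a$. From right to left, take the first witness for $x\in W_i(D\cup K)$. Its second component lies in $T$. Its third component misses $D$ and, by Step 2, misses $M_a$. So it misses $T$.

All but finitely many $x\in T$ have at least $k$ elements of $T$ in $(a,x)$. For such $x$, every size of $K$ from 1 to $k$, and every position of $x$ in $K$, can be realized inside $T\cap M_a$. By (i), the right-hand side of the claim has the same truth value for all these $x$, and this value depends only on $D$. ∎

**Normal form.** Let $\Pi$ be a plain $p$-program whose conditions have length at most $k_0$. We consider only pairs $H\subseteq T\subseteq\mathbb N$, and transform $\tau\Pi$ as follows.

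1. Split the conjunctions in rule heads, and replace $B\to p(r)\vee\neg p(r)$ by $B\wedge\neg\neg p(r)\to p(r)$.
2. Remove the finite disjunctions that come from basic literals standing in rule bodies or in conditions. For this, use distributivity and the equivalence of $P\vee P'\to P''$ with $(P\to P'')\wedge(P'\to P'')$.
3. Replace each $p(r)$ with $r\notin\mathbb N$ by $\bot$, and simplify occurrences of $\top$ and $\bot$.

These steps preserve satisfaction by the pairs considered. Since $\Pi$ is single-valued, the head of each proper conditional literal contributes at most one literal.

We obtain ground rules indexed by $g\in\mathbb N$, adding trivial rules if necessary. Each body $B_g$ is a conjunction of *clauses*

$$l_1\wedge\dots\wedge l_j\to l_0\qquad(j\le k_0).$$

Each $l_i$ has the form $p(x)$, $\neg p(x)$, or $\neg\neg p(x)$ with $x\in\mathbb N$, except that $l_0$ may also be $\bot$. The clauses of $B_g$ are c.e. uniformly in $g$. Since $\Pi$ is monotone, a clause whose consequent is an atom has only negated and doubly negated atoms in its antecedent.

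Let $\mathit{Prem}_g(T)$ be the set of $x\in T$ such that some clause of $B_g$ has consequent $p(x)$ and an antecedent true in $T$. For $X\subseteq\mathbb N$, say that $g$ *fires on $X$* (in $T$) if $T\models B_g$ and $\mathit{Prem}_g(T)\subseteq X$.

A clause whose consequent is not an atom holds in $\langle H,T\rangle$ iff it holds in $T$. The same is true of the antecedent of every other clause. Therefore

$$\langle H,T\rangle\models B_g\quad\text{iff}\quad g\text{ fires on }H. \tag{10}$$

**Applying Lemma 2.** We use two kinds of tests, of width $k_0+2$.

First, $\mathit{Prem}_g(T)$ is the value of a test. Each clause with consequent $p(x)$ supplies the triple $(x,K\cup\{x\},N)$, where $K$ and $N$ list the doubly and singly negated atoms of its antecedent.

Second, let $X$ be finite or cofinite in $\mathbb N$. Rule $g$ fails to fire on $X$ iff some clause of $B_g$ is false in $T$ or puts an element outside $X$ into $\mathit{Prem}_g(T)$. For each clause, each of these events has the form "$K\subseteq T$ and $N\cap T=\emptyset$", with $|K|,|N|\le k_0+1$. Take the triples $(x,K\cup\{x\},N)$ for all these events and all $x\in\mathbb N$. This test has value $\emptyset$ if $g$ fires on $X$, and value $T$ otherwise.

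All these tests form a uniformly c.e. sequence. Lemma 2 gives an infinite arithmetical $M$ such that:

- **(A)** for $T\in[M]^\omega$, every set $\mathit{Prem}_g(T)$ is finite or cofinite in $T$;
- **(B)** for finite or cofinite $X$, the set of $T\in[M]^\omega$ in which $g$ fires on $X$ is clopen in $[M]^\omega$.

Taking $X=\mathbb N$ in (B) shows that $T\models B_g$ is a clopen condition. Thus the models of $\Pi$ in $[M]^\omega$ form a countable intersection of clopen sets.

**Describing stability.** Let $X$ be finite or cofinite. Call $z$ *derivable from $X$* (in $T$) if there is a finite sequence $X=X_0,X_1,\dots,X_m\ni z$ in which each $X_{j+1}$ is obtained by adding the head atom of a rule that fires on $X_j$. By (B), this is an open condition on $T$. Firing is preserved when $X$ grows, so finitely many derivations from $X$ can be concatenated.

We claim that a model $T\in[M]^\omega$ is stable iff there is an $n$ such that

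$$\begin{aligned}&\text{every } z\in T \text{ with } z\ge n \text{ is derivable from } \emptyset,\text{ and}\\ &\text{every } z\in T \text{ is derivable from } [n,\infty).\end{aligned}\tag{11}$$

Assume (11), and let $H\subseteq T$ be closed. If $X\cap T\subseteq H$, then $H$ contains every element of $T$ derivable from $X$. This follows by induction on the derivation, using (10) and $\mathit{Prem}_g(T)\subseteq T$. Applying it first to $\emptyset$ and then to $[n,\infty)$ gives $H=T$.

Conversely, let $T$ be stable, and let $I$ be the set of numbers derivable from $\emptyset$. Since $T$ is a model, $I\subseteq T$. Suppose that $T\setminus I$ is infinite. If $g$ fires on $I$, then $\mathit{Prem}_g(T)$ is not cofinite in $T$, so it is finite by (A). Concatenating derivations of its elements shows that the head of $g$ is in $I$. Thus $I$ is a closed proper subset of $T$, a contradiction. Hence $T\cap[n,\infty)\subseteq I$ for some $n$.

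Let $I'$ consist of the elements of $T$ derivable from $[n,\infty)$. Only finitely many of them lie outside $[n,\infty)$. Concatenating their derivations shows that $I'$ contains the head of every rule that fires on $I'$. So $I'$ is closed, and $I'=T$. This proves the claim.

For fixed $n$, condition (11) is a countable intersection of open conditions on $T$. The answer sets in $[M]^\omega$ therefore form a $G_{\delta\sigma}$ set. ∎
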